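\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\pt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\bu}{\overline{u}}
\newcommand{\by}{\overline{y}}
\newcommand{\bphi}{\overline{\varphi}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\uad}{\mathcal{U}_{\rm ad}}
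\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\sc #1:}\ }

\begin{document}

\title{\bf A short proof of the optimality conditions\\
for a diffuse interface model of tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Colli, Gilardi, Rocca and Sprekels proved the Fr\'echet differentiability of the
control-to-state operator, and derived first-order necessary optimality conditions,
for a Cahn--Hilliard equation coupled to a controlled nutrient equation in a smooth
bounded three-dimensional domain. We give a short proof of these results that includes
the well-posedness of the state system. One contraction lemma solves the state system,
its linearization and its adjoint, and energy estimates are needed only for the state.
We assume that the potential $F\in C^4$ is coercive and semiconvex, that the
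proliferation function $P\in C^1$ is nonnegative, that $F''$ and $P$ grow at most
quartically, and that the initial data lie in $H^2\times H^1$, the first one satisfying
the Neumann condition. These hypotheses are weaker than the original ones, and we obtain
continuous differentiability in a stronger norm.

\medskip
\noindent{\bf AMS (MOS) subject classification:} 35K58, 49J20, 49K20, 92C50.

\section{Introduction}

Fix a time $T>0$ and a bounded, connected, open set $\Omega\subset\RR^3$ with smooth
boundary. We write $\dn$ for the outward normal derivative and set
$Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$. This note concerns the
following problem, introduced by Colli, Gilardi, Rocca and Sprekels in \cite{CGRS}.

\medskip
\noindent{\bf (CP)} \ Minimize
\begin{equation}\label{cost}
\cJ(\vp,u)=\frac{\beta_Q}2\int_Q|\vp-\vp_Q|^2
+\frac{\beta_\Omega}2\int_\Omega|\vp(T)-\vp_\Omega|^2+\frac{\beta_u}2\int_Q|u|^2
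\end{equation}
over the controls in
\begin{equation}
\uad:=\{u\in L^\infty(Q):\ u_{\min}\le u\le u_{\max}\ \text{a.e. in }Q\},
\end{equation}
where $\vp$ is determined by the state system
\begin{align}
&\pt\vp-\Delta\mu=P(\vp)(\s-\mu)\quad\text{in }Q,\label{ss1}\\
&\mu=-\Delta\vp+F'(\vp)\quad\text{in }Q,\label{ss2}\\
&\pt\s-\Delta\s=-P(\vp)(\s-\mu)+u\quad\text{in }Q,\label{ss3}\\
&\dn\vp=\dn\mu=\dn\s=0\quad\text{on }\Sigma,\label{ss4}\\
&\vp(0)=\vp_0,\quad\s(0)=\s_0\quad\text{in }\Omega.\label{ss5}
\end{align}

The system goes back to \cite{HZO}. Its unknowns are the tumor fraction $\vp$, the
chemical potential $\mu$ and the nutrient $\s$, and the control $u$ models a supply of
nutrient or of a drug. As in \cite{CGRS}, the coefficient of $\mu$ in the reaction
term is taken equal to one.

The main results of \cite{CGRS} are the Fr\'echet differentiability of the map
$u\mapsto(\vp,\mu,\s)$ and the resulting variational inequality in terms of an adjoint
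state (Theorems 3.2 and 4.3 there). Their proof starts from the well-posedness theory
of Frigeri, Grasselli and Rocca \cite{FGR}. It continues with four estimates for the
difference of two states, a Galerkin scheme with three estimates for the linearized
system, four estimates for the Taylor remainder, and a second Galerkin scheme for the
adjoint system. The differentiability theorem is quoted in \cite{CRW}, and the direct
estimation of the remainder is still used for related models \cite{CCR,CRS}.
The work closest in method to ours is that of Sprekels and Tr\"oltzsch \cite{ST}; see
also \cite{CSS}. For a system with additional relaxation terms, they replace the
remainder estimates by the implicit function theorem, and they invert the
linearization by a Galerkin scheme and a chain of estimates.

We prove the results of \cite{CGRS}, under the hypotheses (A1)--(A3) below, with no
Galerkin scheme and no energy estimate for differences, linearizations, remainders or
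adjoint states. The reason is a choice of spaces. After $\mu$ has been eliminated, the
system is a semilinear perturbation of the uncoupled equations
$\pt\vp+\Delta^2\vp=f_1$ and $\pt\s-\Delta\s=f_2$. For right-hand sides in $L^2(Q)$,
their solutions are continuous in time with values in $H^2\times H^1$, and the
perturbation is a $C^1$ map from this space into $L^2\times L^2$. The system can
therefore be handled like an ordinary differential equation. One contraction lemma
applies to it, to its linearization and, two steps lower in the Sobolev scale for the
first component, to its adjoint. The only other ingredient is an a priori bound for
$\vp$ in $H^2$, which we prove directly. No result of \cite{CGRS} or \cite{FGR} is used.

The tools are classical. Semilinear parabolic equations are treated in this spirit in
\cite{He}, and their optimal control in \cite{Tr}. Maximal regularity is used for a
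nonlocal tumor model in \cite{Fo}, and the weighted norm in Lemma~\ref{fix} is
Bielecki's \cite{Bi}. The a priori bound combines three familiar devices: the energy
law of the model \cite{HZO,FGR}, the $L^4(0,T;H^2)$ estimate for Cahn--Hilliard
equations (see, e.g., \cite{GGW}), and the differentiation of $\|\mu\|_{L^2}^2$ in
time. Strong solutions with data in $H^2\times H^1$ were obtained in \cite{ABCFR} for a
variant of the model, under a stricter growth condition on $P$. The contribution of
this note is the arrangement of these tools into a short proof.

\paragraph{Plan of the paper.}
Section~2 contains the hypotheses, two lemmas and the well-posedness of the state
system. Differentiability is proved in Section~3 (Theorem~\ref{diff}). Section~4
treats the existence of optimal controls, the adjoint system and the optimality
conditions (Theorem~\ref{opt}).

\medskip
We set
\[
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad
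W:=\{v\in H^2(\Omega):\ \dn v=0\text{ on }\partial\Omega\},
\]
and identify $H$ with a subspace of $W'$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$
refer to $H$ and its powers, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and
$\langle\cdot,\cdot\rangle$ is the pairing of $W'$ with $W$, or of $W'\times H$ with
$W\times H$. Recall that $I-\Delta:W\to H$ is an isomorphism, that
$W\subset C^0(\overline\Omega)\cap W^{1,6}(\Omega)$, and that Agmon's inequality
\begin{equation}\label{agmon}
\|v\|_\infty^2\le C\,\|v\|_V\|v\|_W\quad\forall\,v\in W
\end{equation}
holds \cite[Ch.~II]{Te}. If $v,w\in H^1(0,T;W')\cap L^2(0,T;W)$, then
$v,w\in C^0([0,T];H)$, the function $(v,w)$ is absolutely continuous, and
\cite{LM,Te}
\begin{equation}\label{prod}
\ddt(v,w)=\langle\pt v,w\rangle+\langle\pt w,v\rangle .
\end{equation}
We also use the following elementary fact on superposition.

\medskip
\noindent{\bf (S)} \ {\em If $f:X\to Y$ is a $C^1$ map between Banach spaces and $K$ is
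a compact metric space, then $v\mapsto f\circ v$ is $C^1$ from $C^0(K;X)$ into
$C^0(K;Y)$, with derivative $w\mapsto Df(v)w$.}

\medskip
\noindent Indeed, since $v(K)$ is compact, $Df(v+w)\to Df(v)$ uniformly on $K$ as
$w\to0$ in $C^0(K;X)$, and the mean value theorem gives the claim.

\section{Assumptions and well-posedness of the state system}

The following hypotheses are in force throughout.
\begin{itemize}
\item[\bf (A1)] $\beta_Q,\beta_\Omega,\beta_u\ge0$, $\vp_Q\in L^2(Q)$,
$\vp_\Omega\in H$, and $u_{\min},u_{\max}\in L^\infty(Q)$ satisfy
$u_{\min}\le u_{\max}$ a.e.
\item[\bf (A2)] $\vp_0\in W$ and $\s_0\in V$.
\item[\bf (A3)] $P\in C^1(\RR)$, $F\in C^4(\RR)$, and there are $c_1,c_2>0$ such that,
for all $x\in\RR$,
\[
0\le P(x)\le c_1(1+x^4),\quad -c_1\le F''(x)\le c_1(1+x^4),\quad
F(x)\ge c_2|x|-c_1 .
\]
\end{itemize}

\begin{remark}
The hypotheses (H4), (H5) of \cite{CGRS} imply (A3). They require in addition that
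$P\in C^{1,1}_{\rm loc}$ and that $F$ grow with an order less than six. The initial
datum $\vp_0$ is taken there in $H^3(\Omega)$, and the condition $\dn\vp_0=0$ is left
implicit. It is needed for the states of \cite{CGRS} to exist, because they belong to
$C^0([0,T];V)\cap L^\infty(0,T;W)$ and are thus weakly continuous in $W$. It is
stated explicitly in \cite[Prop.~2.2]{CRW}.
\end{remark}

Let $\{e_j\}$ be an orthonormal basis of $H$ with $e_j\in W$ and
$-\Delta e_j=\lambda_je_j$. For $s\in\mathbb Z$, let $V_s$ be the Hilbert space of
series $\sum_jv_je_j$ with $\sum_j(1+\lambda_j)^sv_j^2<\infty$. Up to equivalence of
norms,
\[
V_{-2}=W',\quad V_0=H,\quad V_1=V,\quad V_2=W,\quad V_3=W\cap H^3(\Omega),
\]
and $V_4=\{v\in W:\Delta v\in W\}\subset H^4(\Omega)$. The Laplacian acts termwise
and maps $V_{s+2}$ into $V_s$. In particular,
$\langle\Delta v,w\rangle=(v,\Delta w)$ for $v\in H$ and $w\in W$. We put
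\begin{gather*}
\cA(v,w):=(\Delta^2v,-\Delta w),\qquad
\cH_s:=V_s\times H,\qquad \cV_s:=V_{s+2}\times V,\\
\cX_s:=H^1(0,T;\cH_s)\cap L^2(0,T;V_{s+4}\times W).
\end{gather*}
Then $\cX_s\subset C^0([0,T];\cV_s)$ continuously \cite[Ch.~1, Thm.~3.1]{LM}. The
index $s=0$ will serve for the state and its linearization, and $s=-2$ for the
adjoint state.

For $y_0\in\cV_s$ and $f\in L^2(0,T;\cH_s)$, the uncoupled linear problem
\begin{equation}\label{lin}
\pt y+\cA y=f,\qquad y(0)=y_0
\end{equation}
has a unique solution $y\in\cX_s$, and, for all $t\in[0,T]$,
\begin{equation}\label{linest}
\begin{split}
\|y(t)\|_{\cV_s}^2&\le C_0\bigl(\|y_0\|_{\cV_s}^2+\|f\|_{L^2(0,t;\cH_s)}^2\bigr),\\
\|y\|_{\cX_s}^2&\le C_0\bigl(\|y_0\|_{\cV_s}^2+\|f\|_{L^2(0,T;\cH_s)}^2\bigr).
\end{split}
\end{equation}
To see this, note that \eqref{lin} amounts to a scalar equation $c'+ac=b$ for each
Fourier coefficient, with $a=\lambda_j^2$ in the first component and $a=\lambda_j$
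in the second. Squaring $c'+(1+a)c=b+c$ gives
\[
(1+a)(c^2)'+(c')^2+(1+a)^2c^2\le2b^2+2c^2 .
\]
Now apply Gronwall's lemma and sum over $j$ with the weights of $\cH_s$.

\begin{lemma}\label{fix}
Let $G:[0,T]\times\cV_s\to\cH_s$ be continuous, and Lipschitz continuous in its second
argument with a constant $L>0$ independent of $t$. For all $y_0\in\cV_s$ and
$g\in L^2(0,T;\cH_s)$, the problem
\[
\pt y+\cA y=G(t,y)+g,\qquad y(0)=y_0
\]
has a unique solution $y\in\cX_s$. The map $g\mapsto y$ is Lipschitz continuous, with
a constant that depends only on $L$, $T$ and $C_0$.
\end{lemma}

\begin{proof}
Denote by $y_f$ the solution to \eqref{lin}, and let $\Phi(f):=G(\cdot,y_f)$. We have
to solve $f=\Phi(f)+g$ in $L^2(0,T;\cH_s)$. With $\kappa:=4C_0L^2$, estimate
\eqref{linest} and Fubini's theorem give
\begin{align*}
\int_0^Te^{-\kappa t}\|\Phi(f)-\Phi(\tilde f)\|_{\cH_s}^2\dd t
&\le C_0L^2\int_0^Te^{-\kappa t}\int_0^t\|f-\tilde f\|_{\cH_s}^2\dd\tau\dd t\\
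&\le\frac14\int_0^Te^{-\kappa\tau}\|f-\tilde f\|_{\cH_s}^2\dd\tau .
\end{align*}
So $\Phi$ is a contraction with constant $1/2$ in an equivalent norm. Hence there is
exactly one solution $f$, and $g\mapsto f$ has Lipschitz constant $2$ in that norm.
The last assertion follows from \eqref{linest}.
\end{proof}

We turn to the nonlinear terms. For $y=(\vp,\s)\in W\times H$ we define
\begin{equation}\label{defN}
\mu:=-\Delta\vp+F'(\vp),\qquad
N(y):=\bigl(\Delta F'(\vp)+P(\vp)(\s-\mu),\,-P(\vp)(\s-\mu)\bigr).
\end{equation}

\begin{lemma}\label{smooth}
The map $\vp\mapsto F'(\vp)$ is $C^1$ from $W$ into $W$, with derivative
$\xi\mapsto F''(\vp)\xi$. The map $N:W\times H\to H\times H$ is $C^1$ and Lipschitz
continuous on bounded sets, and
\begin{equation}\label{DN}
\begin{split}
&DN(y)(\xi,\rho)=\bigl(\Delta(F''(\vp)\xi)+\gamma,\,-\gamma\bigr),\quad\text{where}\\
&\gamma:=P'(\vp)(\s-\mu)\xi+P(\vp)\bigl(\rho+\Delta\xi-F''(\vp)\xi\bigr).
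\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Call a map \emph{regular} if it is $C^1$ and its derivative is bounded on bounded
sets. Bounded linear and bilinear maps are regular, and so are sums and compositions
of regular maps. By (S), each of the $C^1$ functions $P,F',F'',F'''$ induces a regular
map from $W$ into $C^0(\overline\Omega)$. The maps $\vp\mapsto\Delta\vp$ and
$\vp\mapsto|\nabla\vp|^2$ are regular from $W$ into $H$, and multiplication is bounded
from $C^0(\overline\Omega)\times H$ into $H$. For $\vp\in W$, the chain rule gives
$F'(\vp)\in H^2(\Omega)$, $\dn F'(\vp)=F''(\vp)\dn\vp=0$, and
\begin{equation}\label{chain}
\Delta F'(\vp)=F''(\vp)\Delta\vp+F'''(\vp)|\nabla\vp|^2 .
\end{equation}
Hence $\vp\mapsto(I-\Delta)F'(\vp)$ is regular from $W$ into $H$, that is,
$\vp\mapsto F'(\vp)$ is regular from $W$ into $W$. Its derivative agrees with the one
computed in $C^0(\overline\Omega)$, which is $\xi\mapsto F''(\vp)\xi$. It follows that
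$N$ is regular, and the product rule yields \eqref{DN}.
\end{proof}

A \emph{strong solution} to \eqref{ss1}--\eqref{ss5} is a triple $(\vp,\mu,\s)$ that
satisfies these equations almost everywhere and belongs to
\begin{equation}\label{defZ}
\begin{split}
\cZ:={}&\bigl(H^1(0,T;H)\cap L^2(0,T;V_4)\bigr)
\times\bigl(C^0([0,T];H)\cap L^2(0,T;W)\bigr)\\
&\times\bigl(H^1(0,T;H)\cap L^2(0,T;W)\bigr).
\end{split}
\end{equation}
If $y=(\vp,\s)\in\cX_0$, then $\vp\in C^0([0,T];W)$, and the function $\mu$ in
\eqref{defN} lies in the middle factor of $\cZ$ by Lemma~\ref{smooth}. Strong
solutions therefore correspond exactly to the solutions $y\in\cX_0$ of
\begin{equation}\label{state}
\pt y+\cA y=N(y)+(0,u),\qquad y(0)=y_0:=(\vp_0,\s_0).
\end{equation}

\begin{theorem}\label{wp}
Assume {\rm(A2)} and {\rm(A3)}. For every $u\in L^2(Q)$, the state system has a unique
strong solution $\cS(u):=(\vp,\mu,\s)$. The map $u\mapsto(\vp,\s)\in\cX_0$ is bounded
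and Lipschitz continuous on bounded subsets of $L^2(Q)$.
\end{theorem}

\begin{proof}
Let $\|u\|_{L^2(Q)}\le R$, and suppose first that $y=(\vp,\s)$ solves \eqref{state} on
some interval $[0,\tau]$, $0<\tau\le T$, with the regularity of $\cX_0$ on that
interval. The constants $C$ and $K$ below depend on $R$ and the data, but not on
$\tau$. Since $\vp$ is a bounded function and $\pt\vp\in L^2(0,\tau;H)$, the chain
rule in time applies to $F(\vp)$ and $F'(\vp)$.

\step{First estimate}
Let $E:=\frac12\|\nabla\vp\|^2+\int_\Omega(F(\vp)+c_1)+\frac12\|\s\|^2$, so that
$E'=(\pt\vp,\mu)+(\pt\s,\s)$. Testing \eqref{ss1} by $\mu$ and \eqref{ss3} by $\s$,
we get
\[
E'+\|\nabla\mu\|^2+\|\nabla\s\|^2+\int_\Omega P(\vp)(\s-\mu)^2=(u,\s)
\le\frac12\|u\|^2+E .
\]
As $P\ge0$ and $F(x)+c_1\ge c_2|x|$, Gronwall's lemma and Poincar\'e's inequality give
\begin{equation}\label{e1}
\max_{[0,\tau]}\bigl(\|\vp\|_V+\|\s\|\bigr)+\int_0^\tau\|\nabla\mu\|^2\dd t\le C .
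\end{equation}

\step{Second estimate}
We test \eqref{ss2} by $-\Delta\vp$. By $F''\ge-c_1$ and \eqref{e1},
\[
\|\Delta\vp\|^2=-(\mu,\Delta\vp)-\int_\Omega F''(\vp)|\nabla\vp|^2
\le-(\mu,\Delta\vp)+C .
\]
The term $-(\mu,\Delta\vp)=(\nabla\mu,\nabla\vp)$ is bounded both by
$\|\mu\|\,\|\Delta\vp\|$ and by $C\|\nabla\mu\|$. Thus, a.e. in $(0,\tau)$,
\begin{equation}\label{e2}
\|\vp\|_W\le C(1+\|\mu\|)\qquad\text{and}\qquad\|\vp\|_W^2\le C(1+\|\nabla\mu\|).
\end{equation}
The second inequality, together with \eqref{agmon} and \eqref{e1}, yields
\begin{equation}\label{e3}
\int_0^\tau\|\vp\|_\infty^8\dd t\le C\int_0^\tau\|\vp\|_W^4\dd t
\le C\int_0^\tau(1+\|\nabla\mu\|^2)\dd t\le C .
\end{equation}

\step{Third estimate}
We have $\mu\in L^2(0,\tau;W)$ and
$\pt\mu=-\Delta\pt\vp+F''(\vp)\pt\vp\in L^2(0,\tau;W')$. Hence \eqref{prod},
\eqref{ss1} and Young's inequality show that
\begin{align*}
\frac12\ddt\|\mu\|^2&=\bigl(\pt\vp,-\Delta\mu+F''(\vp)\mu\bigr)
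=-\|\pt\vp\|^2+\bigl(\pt\vp,P(\vp)(\s-\mu)+F''(\vp)\mu\bigr)\\
&\le\frac14\|P(\vp)(\s-\mu)+F''(\vp)\mu\|^2
\le C\bigl(1+\|\vp\|_\infty^8\bigr)\bigl(1+\|\mu\|^2\bigr),
\end{align*}
where the last step uses (A3) and the bound for $\s$ in \eqref{e1}. Since
$\mu(0)=-\Delta\vp_0+F'(\vp_0)\in H$, Gronwall's lemma and \eqref{e3} bound
$\|\mu\|$ on $[0,\tau]$. By \eqref{e1}, \eqref{e2} and continuity in time,
\begin{equation}\label{apriori}
\|y(t)\|_{W\times H}\le K\quad\forall\,t\in[0,\tau],
\end{equation}
where we may take $K\ge\|y_0\|_{W\times H}$.

\step{Conclusion of the proof}
Let $\Pi$ be the projection of the Hilbert space $W\times H$ onto its closed ball of
center $0$ and radius $K+1$. It is nonexpansive, so $N\circ\Pi:\cV_0\to\cH_0$ is
Lipschitz continuous by Lemma~\ref{smooth}. Lemma~\ref{fix} provides a unique
$y\in\cX_0$ that solves \eqref{state} with $N\circ\Pi$ in place of $N$. If
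$\|y(t)\|_{W\times H}$ reached the value $K+1$ at a first time $\tau>0$, then $y$
would solve \eqref{state} on $[0,\tau]$, contrary to \eqref{apriori}. So $y$ solves
\eqref{state} on $[0,T]$. Conversely, by \eqref{apriori}, every solution to
\eqref{state} solves the truncated problem. Uniqueness and Lipschitz continuity, and
hence boundedness, on $\{\|u\|_{L^2(Q)}\le R\}$ now follow from Lemma~\ref{fix}.
\end{proof}

\begin{remark}
The states considered in \cite{CGRS} belong to $\cZ$, so $\cS$ is the
control-to-state operator of that paper. Their additional regularity is not needed
below, but it is easily recovered. Let $\vp_0\in W\cap H^3(\Omega)$. By
\eqref{chain}, the gradient of the first component of $N(y)$ is bounded pointwise by
a multiple of
\[
|\nabla\Delta\vp|+|\nabla\s|+|\nabla\mu|+|\nabla\vp|^3
+|\nabla\vp|\bigl(|D^2\vp|+|\s|+|\mu|\bigr).
\]
This function lies in $L^2(Q)$, because $\nabla\vp$ is in
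$L^\infty(0,T;L^6(\Omega))$ and $D^2\vp,\s,\mu$ are in $L^2(0,T;V)$. Then
\eqref{linest} with $s=1$ gives $\vp\in H^1(0,T;V)\cap C^0([0,T];H^3(\Omega))$, and
so $\mu\in C^0([0,T];V)$.
\end{remark}

\section{Differentiability of the control-to-state operator}

Fix $\bu\in L^2(Q)$, and let $(\bphi,\bmu,\bs):=\cS(\bu)$ and $\by:=(\bphi,\bs)$. For
$h\in L^2(Q)$, the linearized system is
\begin{align}
&\pt\xi-\Delta\eta=P'(\bphi)(\bs-\bmu)\xi+P(\bphi)(\rho-\eta)\quad\text{in }Q,
\label{ls1}\\
&\eta=-\Delta\xi+F''(\bphi)\xi\quad\text{in }Q,\label{ls2}\\
&\pt\rho-\Delta\rho=-P'(\bphi)(\bs-\bmu)\xi-P(\bphi)(\rho-\eta)+h\quad\text{in }Q,\\
&\dn\xi=\dn\eta=\dn\rho=0\quad\text{on }\Sigma,\qquad
\xi(0)=\rho(0)=0\quad\text{in }\Omega.\label{ls4}
\end{align}
We speak of a \emph{weak solution} if $(\xi,\rho)\in\cX_{-2}$, $\eta\in L^2(Q)$, and
\eqref{ls1} holds in $W'$, which then replaces the condition $\dn\eta=0$. This class
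contains the one used in \cite[Thm.~3.1]{CGRS}. By Lemma~\ref{smooth},
\begin{equation}\label{defB}
B:=DN(\by(\cdot))\in C^0\bigl([0,T];\mathcal L(W\times H,H\times H)\bigr),
\end{equation}
and by \eqref{DN} the system for $z:=(\xi,\rho)$, with $\eta$ given by \eqref{ls2},
reads
\begin{equation}\label{linz}
\pt z+\cA z=Bz+(0,h),\qquad z(0)=0 .
\end{equation}

\begin{theorem}\label{lz}
Assume {\rm(A2)} and {\rm(A3)}. For every $h\in L^2(Q)$, the system
\eqref{ls1}--\eqref{ls4} has a unique weak solution, and this solution belongs to
$\cZ$.
\end{theorem}

\begin{proof}
Lemma~\ref{fix}, with $s=0$ and $G(t,z)=B(t)z$, gives a unique solution $z\in\cX_0$ to
\eqref{linz}. Since $F''(\bphi)\xi\in C^0([0,T];W)$ by Lemma~\ref{smooth}, the triple
$(\xi,\eta,\rho)$ lies in $\cZ$. Any weak solution $z$ solves \eqref{lin} with
$y_0=0$ and $f=Bz+(0,h)\in L^2(0,T;\cH_0)$. That problem has a solution in $\cX_0$ and
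only one in $\cX_{-2}$, so $z\in\cX_0$.
\end{proof}

\begin{theorem}\label{diff}
Assume {\rm(A2)} and {\rm(A3)}. The operator $\cS:L^2(Q)\to\cZ$ is continuously
Fr\'echet differentiable. For all $\bu,h\in L^2(Q)$, the derivative $D\cS(\bu)h$ is
the solution $(\xi,\eta,\rho)$ to \eqref{ls1}--\eqref{ls4}.
\end{theorem}

\begin{proof}
Define $\cE:\cX_0\times L^2(Q)\to L^2(0,T;\cH_0)\times\cV_0$ by
\[
\cE(y,u):=\bigl(\pt y+\cA y-N(y)-(0,u),\ y(0)-y_0\bigr).
\]
Since $\cX_0\subset C^0([0,T];W\times H)$, Lemma~\ref{smooth} and (S) show that $\cE$
is $C^1$, with
\[
D_y\cE(\by,\bu)z=\bigl(\pt z+\cA z-Bz,\ z(0)\bigr).
\]
This bounded operator is bijective by Lemma~\ref{fix}, and thus an isomorphism. The
implicit function theorem yields a $C^1$ map $u\mapsto y(u)\in\cX_0$, defined near
$\bu$, with $\cE(y(u),u)=0$. By the uniqueness in Theorem~\ref{wp}, $y(u)$ is the
state associated with $u$. Differentiating the identity $\cE(y(u),u)=0$, we see that
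$z=Dy(\bu)h$ solves \eqref{linz}. Finally, by Lemma~\ref{smooth} and (S), the map
$\vp\mapsto-\Delta\vp+F'(\vp)$ is $C^1$ from the first factor of $\cZ$ into the second,
and its derivative at $\bphi$ is given by \eqref{ls2}.
\end{proof}

\begin{remark}
Theorem~\ref{diff} contains \cite[Thm.~3.2]{CGRS}. That result asserts Fr\'echet
differentiability, with the same derivative, on a bounded open neighborhood of $\uad$
in $L^2(Q)$ and with values in
\begin{align*}
\cY:={}&\bigl(H^1(0,T;W')\cap L^\infty(0,T;H)\cap L^2(0,T;W)\bigr)\times L^2(Q)\\
&\times\bigl(H^1(0,T;H)\cap L^2(0,T;H^2(\Omega))\bigr),
\end{align*}
a space in which $\cZ$ is continuously embedded.
\end{remark}

\section{The control problem}

\paragraph{Existence.}
The direct method applies.

\begin{theorem}\label{ex}
Under {\rm(A1)--(A3)}, problem {\bf(CP)} has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence $\{u_n\}\subset\uad$ with states $y_n$. By
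Theorem~\ref{wp}, along a subsequence, $u_n\to u\in\uad$ weakly in $L^2(Q)$ and
$y_n\to y$ weakly in $\cX_0$. The sequence $\{y_n\}$ is bounded in
$C^0([0,T];W\times H)$, and it converges strongly in $L^2(0,T;W\times H)$ by the
Aubin--Lions lemma \cite[Cor.~4]{Si}. Lemma~\ref{smooth} then gives $N(y_n)\to N(y)$
in $L^2(0,T;\cH_0)$, so $y$ solves \eqref{state}. Being convex and continuous on
$\cX_0\times L^2(Q)$, the cost is weakly lower semicontinuous. Hence $u$ is optimal.
\end{proof}

\paragraph{The adjoint system and the optimality conditions.}
With $\bu$ and $(\bphi,\bmu,\bs)$ as in Section~3, put
\[
g:=\beta_Q(\bphi-\vp_Q)\in L^2(Q),\qquad p_T:=\beta_\Omega(\bphi(T)-\vp_\Omega)\in H .
\]
The adjoint system is
\begin{align}
&-\pt p+\Delta q-F''(\bphi)q+P'(\bphi)(\bs-\bmu)(r-p)=g\quad\text{in }Q,\label{ad1}\\
&q=\Delta p+P(\bphi)(r-p)\quad\text{in }Q,\label{ad2}\\
&-\pt r-\Delta r+P(\bphi)(r-p)=0\quad\text{in }Q,\\
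&\dn p=\dn q=\dn r=0\quad\text{on }\Sigma,\qquad
p(T)=p_T,\quad r(T)=0\quad\text{in }\Omega.\label{ad4}
\end{align}
We use the notion of solution of \cite{CGRS}. The functions have to satisfy
\begin{align*}
&p\in H^1(0,T;W')\cap C^0([0,T];H)\cap L^2(0,T;W),\qquad q\in L^2(Q),\\
&r\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W),
\end{align*}
and \eqref{ad1}, together with $\dn q=0$, is understood as an equation in $W'$, where
$\langle\Delta q,v\rangle=(q,\Delta v)$. The conditions on $p$ and $r$ say precisely
that $(p,r)\in\cX_{-2}$.

\begin{theorem}\label{adj}
Under {\rm(A1)--(A3)}, the system \eqref{ad1}--\eqref{ad4} has a unique solution.
\end{theorem}

\begin{proof}
By \eqref{defB}, the transpose $B(t)^*$ is a bounded operator from $H\times H$ into
$W'\times H$, hence from $\cV_{-2}=H\times V$ into $\cH_{-2}=W'\times H$, and it is
norm continuous in $t$. Let $w=(p,r)\in W\times W$, and define $q$ by \eqref{ad2}.
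Let $z=(\xi,\rho)\in W\times H$, and let $\gamma$ be as in \eqref{DN} with $y=\by(t)$.
Since $F''(\bphi)\xi\in W$, we find that
\begin{align*}
\langle\cA w-B^*w,z\rangle
&=\bigl(\Delta p,\Delta\xi-F''(\bphi)\xi\bigr)-(\Delta r,\rho)+(r-p,\gamma)\\
&=\bigl(q,\Delta\xi-F''(\bphi)\xi\bigr)+\bigl(P'(\bphi)(\bs-\bmu)(r-p),\xi\bigr)\\
&\quad+\bigl(-\Delta r+P(\bphi)(r-p),\rho\bigr).
\end{align*}
So \eqref{ad1}--\eqref{ad4} is equivalent to \eqref{ad2} together with
\begin{equation}\label{adw}
-\pt w+\cA w=B^*w+(g,0),\qquad w(T)=(p_T,0)\in\cV_{-2}.
\end{equation}
After the substitution $t\mapsto T-t$, Lemma~\ref{fix} with $s=-2$ shows that
\eqref{adw} has a unique solution $w\in\cX_{-2}$.
\end{proof}

We can now prove the optimality conditions \cite[Thm.~4.3]{CGRS}.

\begin{theorem}\label{opt}
Assume {\rm(A1)--(A3)}, and let $\bu\in\uad$ be optimal for {\bf(CP)}, with adjoint
state $(p,q,r)$. Then
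\begin{equation}\label{vi}
\int_Q(r+\beta_u\bu)(v-\bu)\ge0\quad\forall\,v\in\uad .
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in\uad$ and $h:=v-\bu$. Let $z=(\xi,\rho)\in\cX_0$ solve \eqref{linz}, and let
$w=(p,r)$. Since $\uad$ is convex, the derivative of the cost at $\bu$ in the
direction $h$ is nonnegative. By Theorem~\ref{diff}, this means that
\begin{equation}\label{vi0}
\int_Qg\,\xi+(p_T,\xi(T))+\beta_u\int_Q\bu\,h\ge0 .
\end{equation}
From \eqref{prod}, \eqref{linz} and \eqref{adw}, we obtain
\[
\ddt(w,z)=\langle\cA w-B^*w-(g,0),z\rangle+\bigl(w,-\cA z+Bz+(0,h)\bigr)
=(r,h)-(g,\xi).
\]
Integration over $(0,T)$ gives $\int_Qg\,\xi+(p_T,\xi(T))=\int_Qr\,h$, which turns
\eqref{vi0} into \eqref{vi}.
\end{proof}

\begin{remark}
If $\beta_u>0$, then \eqref{vi} is equivalent to the projection formula
\[
\bu=\max\bigl\{u_{\min},\min\{-\beta_u^{-1}r,u_{\max}\}\bigr\}\quad\text{a.e. in }Q .
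\]
\end{remark}

\end{document}
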